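# A Short Proof of Glassbrenner's Theorem on Nested Variance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Glassbrenner showed that, under feasible nested variance constraints and bounds on the stratum sample sizes, the optimal real-valued allocation of a stratified simple random sample belongs to an explicit finite list. We give a short proof of the full theorem, using only one-variable calculus. The proof also identifies an entry of the list that is optimal: the one obtained by assigning to each stratum the smallest tight constraint containing it.

**Key words:** stratified sampling, optimal allocation, nested constraints, exchange argument

## 0. Introduction

A survey may have to meet precision targets for small domains and for the larger domains built from them. The methods of Chromy [C] and Bethel [B] compute sample sizes for such targets by iteration. For nested domains, Glassbrenner [G] found closed formulas for finitely many points, one of which is the optimum.

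The proof in [G] is the only one we know of that theorem as stated. It is preceded by eight propositions and four corollaries. It runs by induction on the number of strata, deleting the variables that sit at a bound and then transferring a collection of constraints from the smaller problem back to the original one.

Related allocation problems have a long history. Sanathanan [S] and Mjelde [M] gave algorithms for allocation under a hierarchy of limits. Wesołowski, Wieczorkowski and Wójciak [WWW] used the Karush-Kuhn-Tucker conditions to describe the optimum under one sum constraint and bounds on the variables. The closest general result is Groenevelt's optimality criterion for separable convex functions on polymatroids [Gr], summarized in [AS, Section 2] and discussed for tree constraints in [SGH]. Deducing Glassbrenner's formula from it requires building a submodular function from the constraints, and then translating the tight sets of that function back into the given constraints.

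We borrow two ideas from this literature. One is to shift a small amount between two variables, as in [Gr] and in the last paragraph of the proof in [G]. The other is to consider the smallest tight set containing an index, which in polymatroid theory is Fujishige's dependence function [F]. A similar grouping of variables is used with multipliers in [KLW, Appendix B.8.2].

Our contribution is the observation that, if the bounds on the variables are treated as constraints on singletons, the smallest tight sets already form the collection that the theorem asks for. The proof therefore needs no reduction to a smaller problem, no separate case for variables at their bounds, no removal of dependent constraints, and no multipliers or submodular functions. It uses no result from the papers above.

## 1. The Problem and its Transformation

**Example 1.** Take four strata, each with 12 units and standard deviation 1. If $n_i$ units are sampled from stratum $i$, its estimated total has variance $144/n_i-12$. Suppose that the variances for the domains $\{1,2\}$, $\{3,4\}$ and $\{1,2,3,4\}$ may not exceed 24, 96 and 96, and that $2\le n_i\le 12$. In the variables $x_i:=144/n_i$, the total sample size is $\sum_i 144/x_i$ and the requirements are

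$$x_1+x_2\le 48,\qquad x_3+x_4\le 120,\qquad x_1+x_2+x_3+x_4\le 144,\qquad 12\le x_i\le 72 .$$

In general, the variance of the Horvitz-Thompson estimator of the total over a set $A$ of strata is $\sum_{i\in A}a_i/n_i$ minus a constant. The substitution $x_i:=a_i/n_i$, made in [G], turns the minimization of $\sum_i n_i$ over real sample sizes into the following problem.

**Notation.** Write $x(A):=\sum_{i\in A}x_i$ and $V:=\{\{1\},\dots,\{N\}\}$. Let $\mathcal C$ be a collection of subsets of $\{1,\dots,N\}$, each with at least two elements. The numbers $a_i,c_i,C_i$ for $1\le i\le N$, and $c_A$ for $A\in\mathcal C$, are all positive.

**The Transformed Problem.** Minimize $f(x):=\sum_{i=1}^N a_i/x_i$ on

$$\mathrm{CR}(\mathcal C):=\{x\in\mathbb R^N:\ x(A)\le c_A \text{ for all } A\in\mathcal C,\ \ c_i\le x_i\le C_i \text{ for all } i\}.$$

This region is compact and convex, and $f$ is continuous and strictly convex on it. So if the region is nonempty, there is exactly one minimizer.

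**Defn.** $\mathcal C$ is *nested* if it splits into levels $\mathcal C(0),\dots,\mathcal C(K)$ such that distinct sets of one level are disjoint, and every set of level $k\ge1$ is a union of at least two sets of level $k-1$.

The problem is stated in Section 1 and the theorem in Section 2. Section 3 records the one property of nested collections that we need, and Section 4 gives the proof.

## 2. Statement of the Theorem

**Defn.** A collection $D\subseteq\mathcal C\cup V$ is *complete* if its union is $\{1,\dots,N\}$. It is *union-free* if no member is a union of other members.

**Defn.** For $A\in D$, let $\mathrm{Max}(A,D)$ consist of the maximal sets among the members of $D$ properly contained in $A$, and put

$$R(A):=A\setminus\bigcup\mathrm{Max}(A,D).$$

Thus $R(A)$ consists of the elements of $A$ that lie in no member of $D$ properly contained in $A$.

**Theorem 1** (Glassbrenner [G])**.** *Suppose that $\mathcal C$ is nested and $\mathrm{CR}(\mathcal C)$ is nonempty, and let $p$ minimize $f$ on $\mathrm{CR}(\mathcal C)$. Then one can choose a complete, union-free $D\subseteq\mathcal C\cup V$, and $c_{\{i\}}\in\{c_i,C_i\}$ for each singleton $\{i\}\in D$, so that*

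$$p_i=\frac{c_A-\sum_{B\in\mathrm{Max}(A,D)}c_B}{\sum_{j\in R(A)}\sqrt{a_j}}\,\sqrt{a_i}\qquad\text{for all } A\in D \text{ and } i\in R(A).\tag{1}$$

**Example 1, continued.** Put $s:=x_1+x_2\le48$. The inequality $1/u+1/v\ge4/(u+v)$ gives

$$f(x)\ge \frac{576}{s}+\frac{576}{144-s}\ge18,$$

with equality at $p=(24,24,48,48)$. This is the point given by (1) for $D=\{\{1,2\},\{1,2,3,4\}\}$. The optimal sample sizes are $(6,6,3,3)$.

## 3. Preliminaries

The following fact is called weak nesting in [G].

**Prop 1.** *If $\mathcal C$ is nested and two members of $\mathcal C\cup V$ meet, then one contains the other.*

**Proof.** This is clear if either is a singleton. Otherwise call them $A\in\mathcal C(r)$ and $B\in\mathcal C(s)$, with $r\le s$. Descending one level at a time, write $B$ as a union of level $r$ sets. One of these meets $A$, and so equals $A$. □

## 4. Proof of the Theorem

Call $A\in\mathcal C$ *tight* if $p(A)=c_A$. Call a singleton $\{i\}$ *tight* if $p_i\in\{c_i,C_i\}$, and in that case set $c_{\{i\}}:=p_i$. Then $p(A)=c_A$ for every tight set $A$, and the constraints on all other members of $\mathcal C\cup V$ hold strictly at $p$.

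**Choice of $D$.** Every index $i$ lies in a tight set, since otherwise a small increase in $p_i$ would preserve feasibility and lower $f$. By Proposition 1, the tight sets containing $i$ form a chain. Let $T(i)$ be the smallest, and put

$$D:=\{T(1),\dots,T(N)\}.$$

This collection is complete. Its members are tight, so $T(i)$ is also the smallest member of $D$ containing $i$. Hence for $A\in D$,

$$R(A)=\{i: T(i)=A\}.$$

In particular, no $R(A)$ is empty, so $D$ is union-free.

**Exchange.** Fix $A\in D$, and let $i,j$ be distinct elements of $R(A)$. Since $T(i)=T(j)$, every tight set contains both of $i,j$ or neither. Replacing $p_i,p_j$ by $p_i+t,\ p_j-t$ therefore leaves the sum over every tight set unchanged, and so preserves feasibility for small $t$ of either sign. Thus

$$\frac{a_i}{p_i+t}+\frac{a_j}{p_j-t}$$

has a local minimum at $t=0$, and differentiating gives $a_i/p_i^2=a_j/p_j^2$. So there is a number $\lambda$ with $p_i=\lambda\sqrt{a_i}$ for all $i\in R(A)$. (This is trivial if $R(A)$ has only one element.)

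**Summation.** By Proposition 1 and maximality, the members of $\mathrm{Max}(A,D)$ are pairwise disjoint, so together with $R(A)$ they partition $A$. Since they and $A$ are tight,

$$c_A=p(A)=\lambda\sum_{j\in R(A)}\sqrt{a_j}+\sum_{B\in\mathrm{Max}(A,D)}c_B .$$

Solving for $\lambda$ gives (1). □

**Remark on the proof.** Nestedness was used only through Proposition 1. So Theorem 1 holds for any $\mathcal C$ with nonempty constraint region in which every two sets are disjoint or comparable.

An arbitrary complete, union-free collection of tight sets cannot be used in place of $D$. In Example 1, $\{\{1,2,3,4\}\}$ is such a collection, but for it (1) gives the infeasible point $(36,36,36,36)$.

**Remark on a conjecture.** The paper [G] ends with the following conjecture. If (1) gives a first coordinate below $c_1$ for every complete, union-free collection without singletons, then every complete collection yielding the minimizer contains $\{1\}$.

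As stated, this is false. Take $N=2$, $a_1=a_2=1$, and the constraints

$$x_1+x_2\le4,\qquad 5/2\le x_1\le4,\qquad 1/2\le x_2\le1 .$$

The only complete collection without singletons is $\{\{1,2\}\}$. It gives $(2,2)$, and $2<c_1$. On the constraint region,

$$f(x)\ge \frac1{4-x_2}+\frac1{x_2}\ge\frac43,$$

with equality at $(3,1)$. This minimizer comes from $\{\{2\},\{1,2\}\}$ with $c_{\{2\}}=1$, a collection that does not contain $\{1\}$.
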